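# Sharp Limits on the Cosine Similarity of Sparse Codes of Gaussian Features With Application to Face Verification

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies how far one can improve the verification rule of Xu, Liu, and Huang, which thresholds the cosine similarity of two sparse codes. The inputs are $m$-dimensional Gaussian features with correlation $\rho$, and the dictionary has $n$ independent atoms from the same distribution, where $m\to\infty$, $\limsup m/n<1$, and $\ln n=m^{o(1)}$. For basis pursuit, the similarity concentrates at an explicit value. If $n/m\to\infty$ and $(1-\rho)\ln(n/m)\to t$, this value tends to $E(Z^2-\sigma)_+$, where $Z$ is standard normal and $E(\sigma-Z^2)_+=t$. With the threshold 0.4, genuine pairs are therefore rejected once $t$ exceeds about 0.69. No encoder that uses its atoms evenly can raise this tolerance above $2\ln2.5\approx1.83$, and an explicit encoder approaches that bound. For fixed $\rho\in(0,1)$ and $n=m^{\nu+o(1)}$ with $\nu>1$, a sharp transition occurs at $\nu=2/(1-\rho)$. Below it, basis pursuit with a tuned threshold has vanishing error. Above it, the two codes have disjoint supports with probability tending to one, for every scalar weight, and no threshold is asymptotically better than guessing.**

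***Index Terms*— Basis pursuit, cosine similarity, face verification, Gaussian dictionary, phase transition.**

## I. Introduction

SPARSE representation is used both to identify faces [2] and to decide whether two images show the same person [1], [3]. Given a full row rank dictionary $A=(a_1,\dots,a_n)\in\mathbb R^{m\times n}$, a feature vector $b$ is encoded by the solution $x_0(b)$ of the basis pursuit problem

$$\min\ \|x\|_1\quad\text{s. t. } Ax=b. \tag{1}$$

Xu, Liu, and Huang [1] design a projection neural network that converges to a solution $x_\lambda(b)$ of

$$\min\ \tfrac12\|Px-q\|^2+\lambda\|x\|_1 \tag{2}$$

where $P=A^T(AA^T)^{-1}A$, $q=A^T(AA^T)^{-1}b$, $\lambda>0$ is a scalar weight, and $\|\cdot\|$ is the $L_2$-norm. This is also the preconditioned Lasso of [4], and (1) is its limit as $\lambda\downarrow0$. Their Algorithm 2 accepts a pair of images if the codes $x,x'$ satisfy

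$$CS(x,x')=\frac{x^Tx'}{\|x\|\|x'\|}>th \tag{3}$$

with $th=0.4$. We ask how different two images of one person may be before this rule fails, and how much can be gained by changing the threshold, the weight, or the encoder.

It has long been observed that similar features can receive very different sparse codes [5], and a worst-case conflict between sparsity and stability is proved in [6]. Quantitative results are available when atoms are selected directly by their correlations with the input, as in random threshold networks [7] and locality-sensitive hashing [8], [9]. In (1) and (2), however, the atoms compete with one another.

For one input and a Gaussian dictionary, precise asymptotics are known when $n/m$ is fixed [10], [11], and the norm of the basis pursuit solution is known when $n\gg m$ [12]. The closest work for two inputs is that of Celentano and Montanari [13]. They describe two penalized regressions with a common design, for proportional dimensions, by conditioning on one solution and applying Gordon's inequality to the other. We borrow this idea. To our knowledge, these results do not give the similarity of two solutions of (1) when $n/m\to\infty$.

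This paper determines that similarity for Gaussian features and atoms. The main tool is a finite-sample change of measure: up to polynomial factors, the law of a rescaled basis pursuit code is dominated by that of a soft-thresholded Gaussian vector. It yields one formula for all dictionaries with $\limsup m/n<1$ and $\ln n=m^{o(1)}$ (Theorem 2). When $n/m\to\infty$, we compare this formula with the optimum over encoders that use their atoms evenly (Theorem 3). For dictionaries of polynomial size, we locate the exponent at which rule (3) becomes useless (Theorem 4). The upper bound for general encoders (Theorem 1) adapts a standard argument from hashing [8], [9]; the main new results are those on (1) and (2).

Section II gives the model and the general bound. Section III analyzes the sparse codes, Section IV applies the results to verification, and Section V concludes.

## II. Verification Model and a General Bound

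### A. Gaussian Inequalities

*Lemma 1 [14]:* Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0\le\rho<1$. For every measurable $f\ge0$,

$$E f(X)f(X')\le\big(Ef(X)^{1+\rho}\big)^{2/(1+\rho)}.$$

*Lemma 2 [15], [16]:* Let $G\in\mathbb R^{d\times N}$, $g\in\mathbb R^N$, and $g'\in\mathbb R^d$ have independent standard normal entries. If $\mathcal T\subset\mathbb R^N$ is compact and $y:\mathcal T\to\mathbb R^d$ is continuous, then

$$\Pr\{\exists v\in\mathcal T:Gv=y(v)\}\le2\Pr\big\{\exists v\in\mathcal T:\big\|\|v\|g'-y(v)\big\|\le g^Tv\big\}.$$

Lemma 2 is the Gaussian min-max inequality for $\min_v\max_{\|u\|=1}u^T(Gv-y(v))$. It does not require convexity.

### B. Problem Modeling

The inputs $b,b'$ are jointly Gaussian, each with law $N(0,\Sigma)$, where $\Sigma\succ0$. Their cross-covariance is $\rho\Sigma$. A *genuine pair* has $0<\rho<1$, and an *impostor pair* has $\rho=0$. Put

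$$\delta=\frac mn,\qquad L=\ln\frac nm,\qquad\gamma=\frac{1-\rho}{1+\rho}.$$

An *encoder* is any measurable map $x:\mathbb R^m\to\mathbb R^n$. It uses atom $j$ with probability $p_j=\Pr\{x_j(b)\ne0\}$. When $n/m\to\infty$, a sequence of encoders is called *balanced* if $\max_jp_j\le\delta^{1-o(1)}$. For a random dictionary, $p_j$ is computed conditionally on $A$. We write $CS$ for the similarity of the codes of $b$ and $b'$, and set it to zero if either code vanishes.

*Theorem 1:* For every encoder and every nonempty set $J$ of atoms,

$$E\sum_{j\in J}\frac{|x_j(b)x_j(b')|}{\|x(b)\|\|x(b')\|}\le\max_{j\in J}p_j^{\gamma}.$$

The probability that the two supports meet in $J$ is at most $\sum_{j\in J}p_j^{1+\gamma}$.

*Proof:* Let $f_j=|x_j|/\|x\|$, with $f_j=0$ when $x=0$. Since $2/(1+\rho)=1+\gamma$, Lemma 1 and Hölder's inequality give $Ef_j(b)f_j(b')\le p_j^\gamma Ef_j^2$. Now use $\sum_jEf_j^2\le1$. For the second claim, apply Lemma 1 to the indicator of $\{x_j\neq0\}$ and sum. ■

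*Remark 1:* An encoder can keep $CS$ large by ignoring most of its dictionary. Theorem 1 quantifies this option. If the codes are $K$-sparse, all atoms outside the $N$ most used ones have $p_j\le K/N$. Together they contribute at most $(K/N)^\gamma$ to the mean similarity.

From now on, the atoms are independent $N(0,\Sigma)$ vectors, independent of the inputs and not normalized. Problems (1) and (2) are unchanged when $A$ and $b$ are multiplied by the same invertible matrix. Hence, we take $\Sigma=I$ in all proofs.

For $\lambda\ge0$, a vector $x$ is optimal if and only if some $w\in\mathbb R^m$ satisfies

$$Ax+\lambda AA^Tw=b,\qquad A^Tw\in\partial\|x\|_1. \tag{4}$$

For $\lambda>0$, this is [1, Th. 1] with the subgradient written as $A^Tw$. For $\lambda=0$, it is linear programming duality. Such a $w$ solves

$$\max\ b^Tw-\tfrac\lambda2\|A^Tw\|^2\quad\text{s. t. }\|A^Tw\|_\infty\le1. \tag{5}$$

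If $w,\tilde w$ solve (5) for inputs $b,\tilde b$, adding their optimality inequalities gives

$$(w-\tilde w)^T(b-\tilde b)\ge0. \tag{6}$$

## III. Similarity of Sparse Codes

Throughout this section, we assume that

$$m\to\infty,\qquad\limsup m/n<1,\qquad\ln n=m^{o(1)}. \tag{7}$$

The letters $C,c_0$ denote positive constants that may change from line to line. An event has *overwhelming probability* if it fails with probability at most $\exp(-c_0m^{1/5})$ for large $m$. Put $\varepsilon=m^{-2/5}$, and let $O^*(\cdot)$ hide factors $m^{o(1)}$. The orthogonal projection onto $v^\perp$ is $\Pi_v$.

Let $(Z,Z_c)$ be a standard normal pair with correlation $c$, and let $\varphi$ be the density of $Z$. Define $\tau$ by $\Pr\{|Z|>\tau\}=\delta$. Let $\eta_h(z)=\operatorname{sign}(z)(|z|-h)_+$ act componentwise, and put

$$\eta=\eta_\tau,\qquad R(c)=\delta^{-1}E\,\eta(Z)\eta(Z_c),\qquad R_1=R(1).$$

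The identity $EZ\eta(Z)=\delta$ gives $R_1+\tau E|\eta(Z)|/\delta=1$, so $0<R_1<1$. The normal tail estimate gives

$$\delta\sim2\varphi(\tau)/\tau,\qquad\tau^2\sim2L,\qquad R_1\sim2/\tau^2\qquad(\delta\to0). \tag{8}$$

Thus, under (7), $\tau$ and $1-R_1$ are bounded away from zero, while $\tau$ and $1/R_1$ are $m^{o(1)}$.

### A. One Input

Fix a unit vector $b$, and let $(x,w)$ satisfy (4) with $\lambda=0$. Put

$$h=1/\|w\|,\qquad\hat w=hw,\qquad s=1-(\hat w^Tb)^2.$$

Let $U$ be uniform on $(0,1)$ and independent of $A$. Define $\kappa>0$, $\xi$, $\beta$, and $H$ by

$$\xi=\kappa x,\qquad\|\xi\|^2+h\|\xi\|_1=m+U,\qquad\beta=\frac{\|\xi\|^2}{m+U},\qquad H=A^T\hat w+\xi. \tag{9}$$

By (4), $\xi=\eta_h(H)$. Let $\mathcal F$ be the $\sigma$-field generated by $(x,w,A^Tw,U)$.

*Lemma 3:* Let $n>m\ge4$. Almost surely, $x$ and $w$ are unique and $x$ has exactly $m$ nonzero entries. Moreover, the following hold.

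(i) For an absolute constant $C$, the density of $(H,h,s)$ is at most

$$Cm^4(1+h)^5\,(1-s)^{-1/2}\Big(\frac s\beta e^{1-s/\beta}\Big)^{(m-3)/2}\prod_{j=1}^n\varphi(H_j).$$

(ii) Regard $G=\Pi_wA\Pi_x$ as a map from $x^\perp$ to $w^\perp$. Given $\mathcal F$, a set of standard Gaussian measure $p$ contains $G$ with probability at most $2m\sqrt p$.

The Appendix contains the proof.

*Lemma 4:* Let $g\in\mathbb R^n$ be an independent standard Gaussian vector, and let $H_c=cH+\sqrt{1-c^2}\,g$. The following hold with overwhelming probability.

(i) $h=\tau+O(\varepsilon)$ and $\|\xi-\eta(H)\|=O(\varepsilon\sqrt m)$.

(ii) $\|\xi\|^2/m=R_1+O(\varepsilon)$ and $\tau\|\xi\|_1/m=1-R_1+O(\varepsilon)$.

(iii) $s=R_1+O(\varepsilon)$ and $\kappa/m=\sqrt{1-R_1}+O(\varepsilon)$.

(iv) Uniformly for $c\in[-1,1]$, $\|\eta(H_c)\|^2/m=R_1+O(\varepsilon)$ and $\eta(H)^T\eta(H_c)/m=R(c)+O(\varepsilon)$.

*Proof:* Integrate the bound in Lemma 3(i) over $0<s<1$ and $0<h<\|H\|_\infty$, using $ze^{1-z}\le1$. By the Cauchy–Schwarz inequality, a set of standard Gaussian measure $p$ contains $(H,g)$ with probability at most

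$$Cm^4(\ln n)^3\sqrt p. \tag{10}$$

The same integration bounds $\Pr\{|s/\beta-1|>\varepsilon\}$ by $Cm^4(\ln n)^3e^{-c_0m\varepsilon^2}$.

Suppose for now that $H$ is standard Gaussian. The expected numbers of entries with modulus above $\tau+\varepsilon$ and above $\tau-\varepsilon$ are, respectively, at most $m(1-c_0\varepsilon)$ and between $m(1+c_0\varepsilon)$ and $3m/2$. By Chernoff's bound, with overwhelming probability the first count is below $m$ and the second lies strictly between $m$ and $2m$.

Given $|Z|>\tau$, the overshoot $|Z|-\tau$ is stochastically smaller than an unconditioned $|Z|$. Hence, for integers $k\ge1$,

$$E|\eta(Z)\eta(Z_c)|^k\le E\eta(Z)^{2k}\le\delta\,2^kk!.$$

Bernstein's inequality gives (iv) for each $c$, with failure probability $O(e^{-c_0m\varepsilon^2})$. A grid of mesh $n^{-2}$ in $\arccos c$, together with $\|H\|,\|g\|\le2\sqrt n$, makes it uniform.

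By (10), these conclusions also hold for the actual $H$. Exactly $m$ of its entries exceed $h$ in modulus, so the two counts give (i). Parts (i) and (iv) give the estimate of $\|\xi\|^2$, and (9) then gives that of $\|\xi\|_1$. It follows that $\beta$, and hence $s$, equals $R_1+O(\varepsilon)$. Finally, $\|x\|_1=b^Tw$ means that $h\|\xi\|_1=\kappa\sqrt{1-s}$, which determines $\kappa$. ■

### B. Two Inputs

Let $\Psi(c)=c-R(c)$. This function is odd, and Gaussian integration by parts gives

$$\Psi'(c)=\Pr\{|Z_c|\le\tau\mid|Z|>\tau\}.$$

Put $v=\sqrt{1-c^2}$. Given $|Z|>\tau$, the event $|Z|<\tau+v$ has probability at least $c_0v$. On this event, $[-\tau,\tau]$ contains an interval of length $\min(\tau,v)$ within distance $2v$ of $cZ$. The variable $Z_c$ falls in it with conditional probability at least $\varphi(2)\min(\tau,1)$. Thus $\Psi'(c)\ge c_0\sqrt{1-c^2}$, and

$$|\Psi(c)-\Psi(c')|\ge c_0|c-c'|^{3/2}. \tag{11}$$

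Since $\Psi(1)=1-R_1$, we can define an odd increasing function $Q_\delta$ on $[-1,1]$ by

$$Q_\delta(\rho)=\frac{R(c_*)}{R_1},\qquad\text{where }c_*-R(c_*)=(1-R_1)\rho. \tag{12}$$

*Theorem 2:* Assume (7). Let $b,b'$ be deterministic nonzero vectors, and put $\rho=CS(\Sigma^{-1/2}b,\Sigma^{-1/2}b')$. With overwhelming probability,

$$|CS(x_0(b),x_0(b'))-Q_\delta(\rho)|\le m^{-1/8}.$$

The probability bound is uniform in $b$ and $b'$.

*Proof:* Take $\|b\|=\|b'\|=1$, and use the notation of Section III-A for $b$. The law of $\hat w$ is invariant under rotations fixing $b$. Hence, with overwhelming probability,

$$\hat w^Tb'=\rho\sqrt{1-s}+O(\varepsilon). \tag{13}$$

We work on the $\mathcal F$-measurable event on which (13) and Lemma 4(i)–(iii) hold. Apply Lemma 4(ii) and (iii) also to $b'$. With overwhelming probability, the vector $\zeta=\kappa x_0(b')$ satisfies

$$\Big|\frac{\|\zeta\|^2}m-R_1\Big|\le C\varepsilon,\qquad\Big|\frac{\tau\|\zeta\|_1}m-(1-R_1)\Big|\le C\varepsilon,\qquad\hat w^TA\zeta=\kappa\hat w^Tb'. \tag{14}$$

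Writing $\theta=\xi^T\zeta/\|\xi\|^2$, we also have

$$G\Pi_x\zeta=y(\zeta),\qquad y(\zeta):=\kappa\Pi_w(b'-\theta b). \tag{15}$$

Let $\mathcal T$ be the set of all $\zeta$ that satisfy (14) and $|CS(\xi,\zeta)-Q_\delta(\rho)|\ge m^{-1/8}$. It is compact and determined by $\mathcal F$. We must show that (15) is unlikely to have a solution in $\mathcal T$.

Since $\hat w^TA\xi\neq0$, the equality in (14) makes $\zeta$ an affine function of $\Pi_x\zeta$. We may therefore apply Lemma 3(ii) and Lemma 2 to $\Pi_x\mathcal T$, conditionally on $\mathcal F$. After averaging with Jensen's inequality, it suffices to show that, with overwhelming probability, no $\zeta\in\mathcal T$ satisfies

$$\big\|\|\Pi_x\zeta\|g'-y(\zeta)\big\|\le g^T\Pi_x\zeta. \tag{16}$$

Here $g\in\mathbb R^n$ and $g'\in w^\perp$ are independent standard Gaussian vectors. We may assume Lemma 4(iv), $\|g'\|^2=m(1+O(\varepsilon))$, and $|g^T\xi|=O(m\varepsilon)$. We may also assume that the projection of $g'$ onto the span of $\Pi_wb$ and $\Pi_wb'$ has norm at most $m^{1/10}$.

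Suppose that $\zeta\in\mathcal T$ satisfies (16). Put

$$r=CS(\xi,\zeta),\qquad c=(1-R_1)\rho+R_1r\in[-1,1].$$

Then $\theta=r+O^*(\varepsilon)$, and (13) and (14) give

$$\begin{aligned}
H^T\zeta/m&=(\kappa\hat w^Tb'+\xi^T\zeta)/m=c+O(\varepsilon),\\
\|\Pi_x\zeta\|^2/m&=R_1(1-r^2)+O(\varepsilon),\\
\|y(\zeta)\|^2/m^2&=(1-R_1)\big[1-\rho^2+R_1(\rho-r)^2\big]+O^*(\varepsilon).
\end{aligned}$$

The main terms in the last two lines add up to exactly $1-c^2$. The cross term in the square of the left side of (16) is $O(m^2\varepsilon)$, so this square equals $m^2(1-c^2+O^*(\varepsilon))$. Consequently,

$$\sqrt{1-c^2}\,g^T\zeta/m\ge1-c^2-O^*(\varepsilon),\qquad H_c^T\zeta/m\ge1-O^*(\varepsilon).$$

The function $z\mapsto\frac12\|z\|^2+\tau\|z\|_1-H_c^Tz$ is 1-strongly convex. Its minimum is $-\frac12\|\eta(H_c)\|^2$, attained at $\eta(H_c)$. Therefore,

$$\frac{\|\zeta-\eta(H_c)\|^2}{2m}\le\frac{R_1}2+(1-R_1)-1+\frac{R_1}2+O^*(\varepsilon)=O^*(\varepsilon).$$

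Taking the inner product with $\xi$ and using Lemma 4(i) and (iv), we get $R_1r=R(c)+O^*(\sqrt\varepsilon)$. That is, $\Psi(c)=\Psi(c_*)+O^*(\sqrt\varepsilon)$. By (11),

$$|r-Q_\delta(\rho)|=|c-c_*|/R_1=O^*(\varepsilon^{1/3})=O^*(m^{-2/15}).$$

Since $2/15>1/8$, this contradicts $\zeta\in\mathcal T$. ■

*Remark 2:* For fixed $\delta$, (12) is the equation that state evolution [10] suggests. The usual stability arguments are difficult to apply to (1), because the active submatrix is square and $\Psi'(1)=0$. The proof above needs no bound on the smallest singular value of that submatrix.

### C. Highly Redundant Dictionaries

Define a continuous decreasing function $Q_0:[0,\infty]\to[0,1]$ by $Q_0(\infty)=0$ and

$$t=E(\sigma-Z^2)_+,\qquad Q_0(t)=E(Z^2-\sigma)_+,\qquad\sigma\ge0. \tag{17}$$

We compare basis pursuit with the following encoder, which uses knowledge of $\Sigma$ and does not attempt to reconstruct $b$.

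---

**Algorithm 1** Exponentially Weighted Sparse Encoder

**Initialization:** Choose $T>0$. Multiply the atoms and the input $b$ by $\Sigma^{-1/2}$.

**Encoding:** For $j=1,\dots,n$, compute $z_j=a_j^Tb/\|b\|$ and $u_j=\tau(|z_j|-\tau)$. Set $x_j=\operatorname{sign}(z_j)e^{u_j/2}$ if $1\le u_j\le1+T$, and $x_j=0$ otherwise.

**return** $x$.

---

*Theorem 3:* Assume (7), $n/m\to\infty$, and $(1-\rho)L\to t\in[0,\infty]$. For the Gaussian inputs of Section II-B, the following hold.

(i) For basis pursuit, $CS\to Q_0(t)$ in probability.

(ii) Every balanced sequence of encoders has $\limsup E|CS|\le e^{-t/2}$.

(iii) For fixed $T$, with probability tending to one, Algorithm 1 is balanced and the two codes are $m$-sparse. If $0<t<\infty$, its $CS$ converges in probability to a limit of at least $e^{-t/2}(1-2\sqrt t/T)$.

*Proof:* Suppose that $(1-c)L\to\sigma\in(0,\infty)$. The density of $(Z,Z_c)$ is

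$$\frac1{2\pi\sqrt{1-c^2}}\exp\Big(-\frac{(z+z')^2}{4(1+c)}-\frac{(z-z')^2}{4(1-c)}\Big).$$

Substitute $z=\tau+u/\tau$ and $z'=\tau+u'/\tau$. By (8), the density of $(u,u')$, divided by $\delta/2$, converges to

$$e^{-\sigma/2}\,e^{-(u+u')/2}\,\frac{e^{-(u-u')^2/(8\sigma)}}{\sqrt{8\pi\sigma}}. \tag{18}$$

It is bounded by $Ce^{-(u+u')/2}$ for $u,u'\ge0$. Opposite tails are negligible, since $\Pr\{Z>\tau,Z_c<-\tau\}\le e^{-\tau^2/(1-c)}$ is smaller than every power of $\delta$.

(i) Integrate $uu'$ against (18) over $u,u'\ge0$, first with respect to $\min(u,u')$. This gives

$$\frac{R(c)}{R_1}\to e^{-\sigma/2}E\big[(1+\sqrt\sigma|Z|)e^{-\sqrt\sigma|Z|}\big]=E(Z^2-\sigma)_+.$$

Let $\rho_c$ be the correlation for which (12) has root $c$. Then

$$1-c=(1-R_1)(1-\rho_c)+R_1\big(1-Q_\delta(\rho_c)\big).$$

Since $R_1L\to1$, we obtain $(1-\rho_c)L\to\sigma-1+E(Z^2-\sigma)_+=E(\sigma-Z^2)_+$. This limit is a continuous increasing bijection of $(0,\infty)$. Monotonicity of $Q_\delta$ now gives $Q_\delta(\rho)\to Q_0(t)$, including the cases $t=0$ and $t=\infty$. The sample cosine $\hat\rho=CS(b,b')$ satisfies $\hat\rho-\rho\to0$ and $(1-|\hat\rho|)/(1-\rho)\to1$ in probability. Theorem 2, applied conditionally on the inputs, proves (i).

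(ii) Theorem 1 gives $E|CS|\le e^{-(1-o(1))\gamma L}$, and $\gamma L\to t/2$.

(iii) With probability tending to one, $\max_j\|a_j\|^2=m(1+o(1))$. For any fixed $C$, the spherical cap bound then gives

$$\Pr\{|a_j^Tb|\ge(\tau-C)\|b\|\mid A\}\le2\exp\Big(-\frac{m(\tau-C)^2}{2\|a_j\|^2}\Big)\le\delta^{1-o(1)}. \tag{19}$$

Thus the encoder is balanced. Given the inputs, the pairs $(z_j,z_j')$ are independent copies of $(Z,Z_{\hat\rho})$. The support size, $\|x\|^2$, and $x^Tx'$ are therefore sums of independent terms with total variance $O(m)$. After division by $m$, the first tends to $e^{-1}-e^{-1-T}<1$ and the second to $T$. By (18), the third tends to

$$e^{-t/2}E\big(T-2\sqrt t|Z|\big)_+\ge e^{-t/2}(T-2\sqrt t).\qquad■$$

*Remark 3:* Expanding (17) gives $1-Q_0(t)\sim(9\pi/8)^{1/3}t^{2/3}$ as $t\downarrow0$, whereas $1-e^{-t/2}\sim t/2$. For very similar inputs, the loss of similarity under basis pursuit exceeds the unavoidable loss by an unbounded factor.

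### D. Dictionaries of Polynomial Size

For fixed $\rho$, Theorem 3(i) says only that $CS\to0$. To find the rate, we need to control individual coefficients.

*Lemma 5:* Let $n=m^{\nu+o(1)}$ with $\nu>1$, and let $\Sigma=I$. There is a constant $C$ such that, for large $m$, every unit vector $b$, and every $\lambda\ge0$, the following hold with probability at least $1-n^{-3}$ for all optimal $x$ and all $j$.

(i) If $x_j\ne0$, then $\operatorname{sign}(x_j)\,a_j^Tb\ge\tau-C$.

(ii) If $\lambda=0$ and $a_j^Tb\ge\tau+C$, then $x_j\ge1/m$.

(iii) If $\lambda=0$, then $\|x\|_\infty\le m^{-1+o(1)}$ and $\|x\|^2=m^{-1+o(1)}$.

*Proof:* Here $\tau^2$ has order $\ln n$. Let $B$ be $A$ with column $j$ removed, and let $v_\lambda$ solve (5) for $(B,b)$. If $(x,w)$ satisfies (4), then $w$ solves (5) for the dictionary $B$ and the input

$$b-(x_j+\lambda a_j^Tw)a_j. \tag{20}$$

(i) Comparing the objectives at $v_\lambda$ and $v_0$ shows that $\theta=\|B^Tv_\lambda\|/\|B^Tv_0\|\le1$. The vector $\theta v_0$ is feasible and has the same quadratic term as $v_\lambda$, so $b^Tv_\lambda\ge\theta b^Tv_0$. All singular values of $B$ are $\sqrt n(1+O(\sqrt\delta))$ with probability at least $1-2e^{-m/2}$ [17]. Hence $\|v_\lambda\|\le(1+O(\sqrt\delta))\theta\|v_0\|$.

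Lemma 4 for $B$ now shows that $\|v_\lambda\|\le1/(\tau-1)$ and that the angle between $v_\lambda$ and $b$ is $\omega=O(1/\tau)$. Since $a_j$ is independent of $B$,

$$a_j^Tv_\lambda=\|v_\lambda\|\,(a_j^Tb\cos\omega+Z\sin\omega)$$

with $Z$ standard normal. Except with probability $O(n^{-8})$, we have $|Z|\le4\sqrt{\ln n}$ and thus $Z\sin\omega=O(1)$.

If $x_j>0$, then $a_j^Tw=1$, and (6) and (20) give $a_j^Tv_\lambda\ge1$. It follows that $a_j^Tb\ge\tau-O(1)$. The case $x_j<0$ is symmetric. Take a union bound over $j$.

(ii) Condition on $a_j$, with $a_j^Tb\ge\tau+C$. We may assume that $\|a_j\|^2\le2m$. Put $\tilde b=b-a_j/m$, so that $\|\tilde b\|=1+O(m^{-1/2})$ and $a_j^T\tilde b\ge\tau+C-2$. Let $\tilde w$ solve (5) for $(B,\tilde b)$.

By Lemma 4, $1/\|\tilde w\|=\tau+o(1)$, and $\tilde w$ makes an angle $O(1/\tau)$ with $\tilde b$. The direction of $\Pi_{\tilde b}\tilde w$ is uniform, so its inner product with $a_j$ is $O(\sqrt{\ln n})$ except with probability $O(n^{-8})$. Therefore,

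$$a_j^T\tilde w\ge\frac{\tau+C-O(1)}{\tau+o(1)}>1\ge a_j^Tw$$

if $C$ is large. By (6) and (20), $(x_j-1/m)\,a_j^T(\tilde w-w)\ge0$. This gives (ii) after a union bound.

(iii) By (10), $\|H\|_\infty=O(\sqrt{\ln n})$ except with probability $n^{-4}$. Now use $x=\eta_h(H)/\kappa$ and Lemma 4. ■

*Theorem 4:* Let $n=m^{\nu+o(1)}$, where $\nu>1$ and $\rho\in[0,1)$ are fixed. For the Gaussian inputs and atoms of Section II-B, each of the following holds with probability tending to one.

(i) For any given sequence of weights $\lambda\ge0$, the encoder $x_\lambda$ is balanced and $|CS|\le(m/n)^{\gamma-o(1)}$. If $\nu>2/(1-\rho)$, the two codes have disjoint supports.

(ii) If $\lambda=0$, $\rho>0$, and $\nu<2/(1-\rho)$, then $CS=(m/n)^{\gamma+o(1)}$.

*Proof:* (i) Rescaling $b$ only rescales $\lambda$ and the code, so Lemma 5(i) applies conditionally on $b$. By Markov's inequality, with probability at least $1-1/n$ over $A$, its conclusion fails for a set of inputs of probability at most $n^{-2}$. Together with (19), this proves balance. Theorem 1 and Markov's inequality then bound $|CS|$. Given such an $A$, the supports meet with probability at most

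$$n\delta^{1+\gamma-o(1)}=m^{1-(\nu-1)\gamma+o(1)}.$$

This tends to zero when $\nu>1+1/\gamma=2/(1-\rho)$.

(ii) Normalize the inputs and condition on them; their cosine tends to $\rho$. The number $N_+$ of atoms with $a_j^Tb\ge\tau+C$ and $a_j^Tb'\ge\tau+C$ is binomial, with mean

$$n\exp\Big(-\frac{(1+o(1))\tau^2}{1+\rho}\Big)=m\delta^{\gamma+o(1)}\to\infty.$$

Hence $N_+=m\delta^{\gamma+o(1)}$. By Lemma 5(ii), each of these atoms contributes at least $m^{-2}$ to $x^Tx'$.

By Lemma 5(i), an atom with $x_jx_j'<0$ must have $|a_j^T(b-b')|\ge2(\tau-C)$. The expected number of atoms with the latter property is at most $m\delta^{1/\gamma-o(1)}$. Since $\gamma<1$, there are at most $m\delta$ of them with probability tending to one. Lemma 5(iii) gives

$$x^Tx'\ge m^{-2}\big(N_+-m^{1+o(1)}\delta\big)=m^{-1}\delta^{\gamma+o(1)}.$$

Divide by $\|x\|\|x'\|=m^{-1+o(1)}$, and use (i) for the upper bound. ■

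## IV. Application to Face Verification

We now apply the theorems to rule (3), within the Gaussian model of Section II-B.

### A. Fixed Threshold

Fix $th\in(0,1)$ and assume the conditions of Theorem 3. Basis pursuit accepts a genuine pair with probability tending to one if $Q_0(t)>th$, and to zero if $Q_0(t)<th$.

By Markov's inequality, a balanced encoder accepts it with probability at most $e^{-t/2}/th+o(1)$. Reliable acceptance is thus impossible when $t>2\ln(1/th)$. For $0<t<2\ln(1/th)$, Algorithm 1 achieves it if $T$ is large. Both encoders reject impostor pairs, which correspond to $t=\infty$.

For $th=0.4$, the value used in [1], solving (17) gives $\sigma\approx1.295$ and the first entry of Table I.

TABLE I. Critical value of $(1-\rho)\ln(n/m)$ for $th=0.4$

| Encoder | Critical value |
|---|---|
| Basis pursuit | $\approx0.69$ |
| Algorithm 1, as $T\to\infty$ | $2\ln2.5\approx1.83$ |
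| Any balanced encoder | $\le2\ln2.5$ |

### B. Tuned Threshold and Scalar Weight

Fix a genuine correlation $\rho\in(0,1)$, and let $n=m^{\nu+o(1)}$ with $\nu>1$.

If $\nu<2/(1-\rho)$, take $\lambda=0$. By Theorem 4, a genuine pair has $CS=\delta^{\gamma+o(1)}$, while an impostor pair has $|CS|\le\delta^{1-o(1)}$. With $th=\delta^{(1+\gamma)/2}$, both error rates tend to zero.

If $\nu>2/(1-\rho)$, both kinds of pair have $CS=0$ with probability tending to one. For every sequence of weights and thresholds, the false acceptance rate and the false rejection rate then sum to $1-o(1)$. By Theorem 1, the same holds for every balanced encoder. The exponent $2/(1-\rho)$ therefore cannot be improved within this class.

*Remark 4:* The information is lost in the sparse coding step. When $n/m\to\infty$ and $\Sigma=I$, we have $AA^T/n\to I$ in operator norm. By invariance, the network inputs $q,q'$ satisfy $CS(q,q')\to\rho$ for every $\Sigma$, so they already separate the two kinds of pair.

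*Remark 5:* Theorem 2 shows that basis pursuit measures the angle between whitened features without knowing $\Sigma$. This may contribute to the gain over the raw cosine reported in [1], but the theorems make no claim about those data sets.

## V. Conclusion

For Gaussian features and atoms satisfying (7), we have determined the cosine similarity of two basis pursuit codes. When $n/m\to\infty$, it stays away from zero only if $1-\rho=O(1/\ln(n/m))$. At the threshold 0.4, balanced encoders can enlarge the tolerated value of $1-\rho$ by a factor approaching about 2.6, and by no more. For dictionaries of polynomial size, verification with a tuned threshold has a sharp transition at $n=m^{2/(1-\rho)+o(1)}$.

The exact similarity is proved only for $\lambda=0$. For $\lambda>0$, we have proved the upper bound and the impossibility result for dictionaries of polynomial size. The exact curve for $\lambda>0$ and the behavior at $\nu=2/(1-\rho)$ are not determined here.

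## Appendix

*Proof of Lemma 3:*

Almost surely, any $m$ atoms are linearly independent, $b$ is not in the span of $m-1$ atoms, and no $w$ has $|a_j^Tw|=1$ for $m+1$ indices. Complementary slackness then shows that $x$ and $w$ are unique, that $x$ has $m$ nonzero entries, and that $|a_j^Tw|<1$ off the support.

Different signed supports give disjoint sets of values of $(H,h)$. By symmetry, it suffices to compute on the event that the first $m$ entries of $x$ are positive. Let $M=(a_1,\dots,a_m)$, and let $\mathbf 1$ be the all-ones vector. With $w$ defined by $M^Tw=\mathbf1$, this event is

$$M^{-1}b>0,\qquad|a_j^Tw|<1\quad(j>m).$$

We use the Kac–Rice formula [18, Ch. 6] for a linear Gaussian equation; see [19] for its use in related estimation problems. Let $X$ be a standard Gaussian $d\times N$ matrix, let $V\subset\mathbb R^N$ be a $d$-dimensional affine space, and let $v\ne0$. Denote by $u_X$ the almost surely unique solution of $Xu=v$ in $V$. Let $J(X)$ be the absolute determinant of $X$ on the direction space of $V$. For measurable $f\ge0$,

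$$Ef(X,u_X)=\int_VE\big[f(X,u)J(X)\mid Xu=v\big]\frac{e^{-\|v\|^2/(2\|u\|^2)}}{(2\pi\|u\|^2)^{d/2}}\,du. \tag{21}$$

First apply (21) to $M^Tw=\mathbf1$. The density factor is $(h\varphi(h))^m$, and $dw=h^{-m-1}dh\,d\hat w$. Under the conditioning, $M=h\hat w\mathbf1^T+X$, where $X:\mathbb R^m\to w^\perp$ is standard Gaussian. Moreover, $|\det M|=h\sqrt m\,J(X)$, with $J$ computed on $\mathbf1^\perp$.

The condition $M^{-1}b>0$ means that $\hat w^Tb>0$ and $M^{-1}b=(\hat w^Tb/h)u$, where

$$u>0,\qquad\mathbf1^Tu=1,\qquad Xu=v:=\frac{h\,\Pi_wb}{\hat w^Tb}.$$

Here $\|v\|^2=h^2s/(1-s)$. Apply (21) again, to $Xu=v$ on the hyperplane $\mathbf1^Tu=1$. Under this conditioning, the restriction $G_1$ of $X$ to $u^\perp$ is standard Gaussian. Since $(X-v\mathbf1^T)u=0$, a row operation gives

$$\sqrt m\,J(X)=\left|\det\begin{pmatrix}\mathbf1^T\\X-v\mathbf1^T\end{pmatrix}\right|=\frac{|\Delta|}{\|u\|},\qquad\Delta=\det\big(G_1-v(\Pi_u\mathbf1)^T\big).$$

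For $j>m$, the only restriction on $a_j$ is that $H_j=a_j^T\hat w$ lies in $(-h,h)$. The matrix $G$ consists of $G_1$ and the columns $\Pi_wa_j$ with $j>m$. Put $Y=\|v\|^2/\|u\|^2$, and let $\Gamma$ be the standard Gaussian measure for $G$. On our event, the joint law is exactly

$$\frac{\varphi(h)^m\,e^{-Y/2}\,\Delta^2}{\sqrt m\,(2\pi)^{(m-1)/2}\|u\|^{m+1}}\;dh\,d\hat w\,du\;\Gamma(dG)\prod_{j>m}\varphi(H_j)\,dH_j. \tag{22}$$

*Part (ii).* By (22), the conditional density of $G$ with respect to $\Gamma$ is $\Delta^2/E_\Gamma\Delta^2$. After a rotation, the rank-one shift in $\Delta$ affects only the first column, and its norm is $\vartheta\le\sqrt m\|v\|$. By Gram–Schmidt, $\Delta^2$ is a product of independent variables $\chi_1^2,\dots,\chi_{m-2}^2$ and a noncentral $\chi^2_{m-1}$ variable with mean $m-1+\vartheta^2$. Hence,

$$E_\Gamma\Delta^2=(m-2)!\,(m-1+\vartheta^2),\qquad\frac{E_\Gamma\Delta^4}{(E_\Gamma\Delta^2)^2}\le3\prod_{i=1}^{m-2}\frac{i+2}i\le4m^2.$$

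The Cauchy–Schwarz inequality proves (ii).

*Part (i).* Integrate out $G$. Since $\|u\|\le1$, we have $E_\Gamma\Delta^2\le(m-2)!\,m(1+Y)$.

Put $\mu=m+U$ and $k=\|\xi\|_1$. On the support, $\xi=ku$ and $H_j=h+\xi_j$. By (9), $\|\xi\|^2=\mu\beta$ and $hk=\mu(1-\beta)$. For fixed $h$ and $u$, we have $dU=\mu(1+\beta)\,dk/k$. Also, $d\xi=m^{-1/2}k^{m-1}dk\,du$ and $k\le\sqrt{m\mu\beta}$. Therefore,

$$\frac{du\,dU}{\sqrt m\,\|u\|^{m+1}}=\frac{\mu(1+\beta)k}{(\mu\beta)^{(m+1)/2}}\,d\xi\le\frac{2\mu\sqrt m}{(\mu\beta)^{m/2}}\,d\xi. \tag{23}$$

The normalization (9) allows us to complete a square:

$$Y=\frac{\mu(1-\beta)^2s}{\beta(1-s)}=\mu\Big(\frac s\beta-\beta+W\Big),\qquad W=\frac{(s-\beta)^2}{\beta(1-s)}\ge0.$$

Furthermore, $\varphi(h)^m=e^{\mu(1-\beta/2)}\prod_{j\le m}\varphi(H_j)$ and $(1+Y)e^{-\mu W/2}\le3\mu/\beta$. It follows that

$$\varphi(h)^me^{-Y/2}(1+Y)\le\frac{3\mu}\beta\,e^{\mu/2}\,e^{(\mu/2)(1-s/\beta)}\prod_{j\le m}\varphi(H_j). \tag{24}$$

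Integrating over the direction of $\Pi_b\hat w$ replaces $d\hat w$ by

$$\tfrac12|\mathbb S^{m-2}|\,s^{(m-3)/2}(1-s)^{-1/2}\,ds \tag{25}$$

where $|\mathbb S^{m-2}|$ is the area of the unit sphere in $\mathbb R^{m-1}$. By Stirling's formula,

$$(m-2)!\,|\mathbb S^{m-2}|\,(2\pi)^{-(m-1)/2}\mu^{-m/2}e^{\mu/2}\le C.$$

Combining this with (22)–(25) bounds the density of $(H,h,s)$ by

$$Cm^4\beta^{-5/2}(1-s)^{-1/2}(s/\beta)^{(m-3)/2}e^{(\mu/2)(1-s/\beta)}\prod_{j=1}^n\varphi(H_j).$$

Replacing $\mu$ by $m-3$ in the exponential costs at most a factor $e^2$. Finally, $k^2\le m\mu\beta$ gives $(1-\beta)^2\le h^2\beta$, so $1/\beta\le2+h^2$. This proves (i). ■
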